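\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
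\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Analysis of Projected Gradient Descent for\\ Nonlinear Inverse Problems with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Liu and Han on projected gradient descent (PGD) for measurements with an unknown nonlinearity. For an $L$-Lipschitz generative prior with $k$ latent dimensions, the theorem says that PGD with $n$ Gaussian measurements converges linearly to an error of roughly $\sqrt{(k\log L)/n}$. The original proof is a chaining argument that also imports two lemmas proved by chaining. Ours uses Bernstein's inequality and one union bound. The idea is to adjoin the standard basis to a net, so that the error of every iterate is an exact linear combination of fixed unit vectors, with total weight almost equal to its length. We keep the sample size, step sizes, contraction factor and error bound of the original theorem. We also show that the success probability printed there cannot hold when $n$ is much larger than required, and we determine its correct order.
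\end{abstract}

\section{Introduction}

Compressed sensing recovers a structured signal from a small number of linear measurements. When the measurements are distorted in an unknown way, a common replacement for the linear model is the {\em single index model (SIM)}
\begin{equation}\label{eq:sim}
 y_i=f_i(\ba_i^T\bx^*),\quad i=1,\ldots,n.
\end{equation}
Here $\bx^*\in\bbR^p$ is a unit vector, the $\ba_i$ are sensing vectors, and the $f_i$ are independent copies of a link function $f$, which is unknown and may be random.

Since the work of Bora {\em et al.}~\cite{bora}, the structure of the signal has often been described by the range of a generative model. Liu and Han~\cite[Theorem~1]{liuhan} showed that under such a prior, projected gradient descent (PGD) on the ordinary least-squares loss estimates the direction of $\bx^*$ at the usual statistical rate, without knowledge of $f$.

In this paper, we show that their theorem follows from the entrywise concentration of one finite Gram matrix.

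\subsection{Related Work}

We discuss (i) results without generative priors, (ii) results with generative priors, and (iii) the sources of our technique.

{\bf Nonlinear inverse problems without generative priors:} For Gaussian sensing vectors, the SIM is a rescaled linear model whose residual is uncorrelated with the sensing vector. This fact, which we also use, goes back to Brillinger~\cite{brillinger} and underlies the work of Plan and Vershynin~\cite{plan}. Oymak and Soltanolkotabi~\cite{oymak} prove linear convergence of PGD in terms of the Gaussian width of a descent cone, a quantity that Lipschitz continuity of a generative model does not control. Abdalla, Balan and Chen~\cite{abdalla} obtain guarantees that are uniform over signals when the constraint set is convex or a cone. The range of a generative model need be neither.

{\bf Inverse problems with generative priors:} For linear measurements, PGD is analyzed in~\cite{shah,peng}. For the SIM, global least-squares minimizers are studied in~\cite{liuscarlett,chen23}, and a one-step estimator in~\cite{liuliu}. The closest work is~\cite{liuhan}, which contains the only earlier proof of the theorem that we know. It starts from the standard projection inequality, as we do, and must then bound three random terms uniformly over the range of the generative model. The adversarial term is handled by a two-sided version of the set-restricted eigenvalue condition of~\cite{bora}, and the residual term by~\cite[Lemma~3]{liuscarlett}; both results are proved by chaining. The remaining bilinear term requires chaining in each of its arguments, together with a bound on the spectral norm of the sensing matrix. A general form of the deterministic step from such uniform bounds to a contraction appears in~\cite[Lemma~3.1]{chen26}.

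{\bf Entrywise bounds and convex hulls:} An entrywise bound on a matrix controls its bilinear form in terms of $\ell_1$-norms. This is a familiar way to verify restricted eigenvalue conditions for the Lasso~\cite{bickel,vandegeer}. It is closely related to the extension of Johnson--Lindenstrauss embeddings to convex hulls~\cite{narayanan,iwen}, and the total weight used below is the quantity minimized in an atomic norm~\cite{chandra}. What we add is a choice of atoms for which this elementary bound gives the whole theorem, with no loss in the contraction factor.

\subsection{Contributions}

\begin{itemize}
 \item We prove the guarantee of~\cite[Theorem~1]{liuhan} with Bernstein's inequality as the only cited result. There is no chaining and no restricted eigenvalue condition. Moreover, our expansion of the iterates is exact. We therefore also avoid the rounding terms and the spectral norm estimate that a conventional argument with one fine net would require.

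 \item The proof gives a little more. It weakens the assumption $Lr=\Omega(\delta p)$ to $Lr\ge3\delta\sqrt p$, where $r$ is the latent radius and $\delta$ the accuracy parameter. It also covers an initial vector outside the range of the generative model, which the statement in~\cite{liuhan} allows but its net argument does not address.

 \item We make one correction. The probability $1-e^{-\Omega(\epsilon^2n)}$ printed in~\cite{liuhan} is valid, and is recovered here, for $n=\Theta\big(\frac{k}{\epsilon^2}\log\frac{Lr}{\delta}\big)$. For much larger $n$ it is false in general. We prove a trade-off between error and probability for all admissible $n$, and show that it is sharp.
\end{itemize}

\begin{remark}
 Theorems~2 and~3 of~\cite{liuhan} concern a different estimator, designed for a known monotonic link function. They are not considered here.
\end{remark}

\subsection{Notation}

We keep the notation of~\cite{liuhan}. In particular, $B_2^k(r)$ is the closed Euclidean ball of radius $r$ in $\bbR^k$, and $\bI_p$ is the $p\times p$ identity matrix. The standard basis of $\bbR^p$ is $\be_1,\ldots,\be_p$. Throughout, $g$ denotes a standard normal random variable independent of $f$.

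\section{Preliminaries}

We fix an $L$-Lipschitz generative model $G:B_2^k(r)\to\bbR^p$ and write $\calK:=G(B_2^k(r))$. This set is compact, and $\calP_\calK(\bx)$ denotes any point of $\calK$ nearest to $\bx$.

\begin{definition}
 The sub-Gaussian norm of a random variable $X$ is $\|X\|_{\psi_2}:=\sup_{q\ge1}q^{-1/2}(\bbE|X|^q)^{1/q}$.
\end{definition}

With this normalization, $\|g\|_{\psi_2}\le1$. We use Bernstein's inequality in the following form.

\begin{lemma}\label{lem:bernstein}
 Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ with $\|X\|_{\psi_2}\le\sigma$ and $\|Y\|_{\psi_2}\le1$. For an absolute constant $c_0>0$ and all $\alpha\in(0,1]$,
 \begin{equation}
  \bbP\bigg(\Big|\frac1n\sum_{i=1}^nX_iY_i-\bbE[XY]\Big|>\sigma\alpha\bigg)\le2e^{-c_0\alpha^2n}.
 \end{equation}
\end{lemma}
\begin{proof}
 By~\cite[Proposition~5.16]{vershynin}, independent centered variables with $(\bbE|Z_i|^q)^{1/q}\le Kq$ for all $q\ge1$ satisfy $\bbP(|\frac1n\sum_iZ_i|>Ks)\le2e^{-c'n\min\{s^2,s\}}$ for $s>0$, where $c'>0$ is absolute. By the Cauchy--Schwarz inequality, $(\bbE|XY|^q)^{1/q}\le2\sigma q$. Take $Z_i=X_iY_i-\bbE[XY]$, $K=4\sigma$ and $s=\alpha/4$.
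\end{proof}

\section{PGD for Unknown Nonlinearity}

Our assumptions are those of~\cite[Section~III]{liuhan}:
\begin{itemize}
 \item The rows $\ba_i^T$ of $\bA\in\bbR^{n\times p}$ are i.i.d.~$\calN(\mathbf 0,\bI_p)$ and independent of $f_1,\ldots,f_n$. The vector $\by$ is given by~\eqref{eq:sim} for a fixed unit vector $\bx^*$.
 \item The norm $\psi:=\|f(g)\|_{\psi_2}$ is finite.
 \item With $\mu:=\bbE[f(g)g]$, the target $\mu\bx^*$ belongs to $\calK$.
 \item We observe a vector $\tilde\by$ with $\|\tilde\by-\by\|_2\le\tau\sqrt n$. It may depend on $(\bA,\by)$ in any way.
\end{itemize}
With step size $\nu>0$, the PGD update for the loss $\frac1{2n}\|\tilde\by-\bA\bx\|_2^2$ is
\begin{equation}\label{eq:pgd}
 \bx^{(t+1)}=\calP_\calK\Big(\bx^{(t)}-\frac\nu n\bA^T\big(\bA\bx^{(t)}-\tilde\by\big)\Big).
\end{equation}
This is the algorithm \texttt{PGD-GLasso} of~\cite{liuhan}. The following theorem is proved in Appendix~\ref{app:main}.

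\begin{theorem}\label{thm:main}
 There are absolute constants $c,C_0>0$ for which the following holds. Let $\epsilon\in(0,1)$, and suppose that
 \begin{equation}
  \mu_1:=\max\{1-\nu(1-\epsilon),\,\nu(1+\epsilon)-1\}=|1-\nu|+\nu\epsilon
 \end{equation}
 satisfies $2\mu_1<1$. Let $\delta>0$ satisfy $Lr\ge3\delta\sqrt p$, put $\Lambda:=k\log\frac{Lr}{\delta}$, and suppose that $n\ge C_0\Lambda/\epsilon^2$. Fix any $\bs\in\bbR^p$ and any $\alpha\in[\sqrt{C_0\Lambda/n},\,\epsilon]$. Then, with probability at least $1-e^{-c\alpha^2n}$, for all $\bx^{(0)}\in\calK\cup\{\bs\}$ and all $t\ge0$,
 \begin{equation}\label{eq:main}
  \|\bx^{(t)}-\mu\bx^*\|_2\le(2\mu_1)^t\|\bx^{(0)}-\mu\bx^*\|_2+\frac{9\psi\alpha+2\delta+3\tau}{1-2\mu_1}.
 \end{equation}
 In particular, if $1-2\mu_1=\Theta(1)$, the smallest choice of $\alpha$ gives
 \begin{equation}\label{eq:rate}
  \|\bx^{(t)}-\mu\bx^*\|_2\le(2\mu_1)^t\|\bx^{(0)}-\mu\bx^*\|_2+C\Bigg(\psi\sqrt{\frac{k\log\frac{Lr}{\delta}}{n}}+\delta+\tau\Bigg)
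 \end{equation}
 for a constant $C$, with probability $1-e^{-\Omega(\Lambda)}$. For $n=\Theta(\Lambda/\epsilon^2)$, this probability is $1-e^{-\Omega(\epsilon^2n)}$.
\end{theorem}

Inequality~\eqref{eq:rate} is the conclusion of~\cite[Theorem~1]{liuhan}. The hypotheses of that theorem, whose implied constants are taken to be sufficiently large, imply ours. It is printed with probability $1-e^{-\Omega(\epsilon^2n)}$ for every $n=\Omega(\Lambda/\epsilon^2)$. However, its proof uses~\cite[Lemma~3]{liuscarlett}, which holds with probability $1-e^{-\Omega(\Lambda)}$, the same as ours.

Taking $\alpha=\epsilon$ in~\eqref{eq:main} gives the printed statement exactly whenever $\psi\epsilon=O(\psi\sqrt{\Lambda/n}+\delta+\tau)$. Outside this range, the printed probability is unattainable in general. This follows from the next result, proved in Appendix~\ref{app:sharp}, which shows that the exponent $\alpha^2n$ has the right order even for a linear model.

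\begin{proposition}\label{prop:sharp}
 Let $Lr\ge1$, $G(\bz)=(1+Lz_1)\bx^*$, and $f(x)=x+\eta$ with $\eta\sim\calN(0,1)$, so that $\mu=1$ and $\psi=\Theta(1)$. Take $\tau=0$, $\nu=1$ and $\bx^{(0)}=\bx^*$. For $n\ge16$ and $\alpha\in[n^{-1/2},1]$,
 \begin{equation}
  \bbP\big(\|\bx^{(1)}-\mu\bx^*\|_2\ge\alpha\big)\ge e^{-4\alpha^2n}.
 \end{equation}
\end{proposition}

For instance, fix $k,p,L,r$, set $\epsilon=1/4$ and $\delta=1/n$, and let $n$ grow. All hypotheses of~\cite[Theorem~1]{liuhan} hold, and the right-hand side of~\eqref{eq:rate} is $O(\sqrt{(\log n)/n})$. Hence~\eqref{eq:rate} fails at $t=1$ with probability at least $n^{-O(1)}$, which is not $e^{-\Omega(\epsilon^2n)}$.

\begin{remark}\label{rem:init}
 Theorem~\ref{thm:main} allows any initial vector in $\bbR^p$ chosen independently of the data, and any initial vector in $\calK$, however chosen. For a data-dependent initial vector outside $\calK$, it applies from $\bx^{(1)}\in\calK$ onward. In that case the first step need not satisfy the bound; see Appendix~\ref{app:sharp}.
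\end{remark}

\section{Conclusion}

We have derived the convergence guarantee for PGD with an unknown nonlinearity from scalar concentration on a finite set of unit vectors. Including the standard basis in this set lets one estimate do the work of the three chaining arguments used previously.

\appendices

\section{Proof of Theorem~\ref{thm:main} (PGD for Unknown Nonlinearity)}\label{app:main}

We write $\btheta:=\mu\bx^*$. One deterministic lemma is needed.

\subsection{Auxiliary Result for Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:atoms}
 If $Lr\ge3\delta\sqrt p$, there is a set $V\subseteq\bbR^p$ of at most $e^{4\Lambda}$ unit vectors such that every $\bx\in\calK\cup\{\bs\}$ has an expansion
 \begin{equation}\label{eq:expansion}
  \bx-\btheta=\sum_{\bv\in V}\lambda_\bv\bv\quad\text{with}\quad\sum_{\bv\in V}|\lambda_\bv|\le\|\bx-\btheta\|_2+\delta.
 \end{equation}
\end{lemma}
\begin{proof}
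 Put $R=Lr/\delta\ge3\sqrt p$ and $\rho=\delta/(2L\sqrt p)$, and let $M$ be a maximal $\rho$-separated subset of $B_2^k(r)$. The open balls of radius $\rho/2$ around its points are disjoint and lie in $B_2^k(r+\rho/2)$, so $|M|\le(1+4R\sqrt p)^k\le R^{3k}$. Define
 \begin{equation}
  V:=\{\be_1,\ldots,\be_p\}\cup\Big\{\frac{\bx'-\btheta}{\|\bx'-\btheta\|_2}\,:\,\bx'\in G(M)\cup\{\bs\},\ \bx'\ne\btheta\Big\}.
 \end{equation}
 Then $|V|\le p+R^{3k}+1\le R^{4k}=e^{4\Lambda}$.

 Let $\bx\in\calK\cup\{\bs\}$. Since $M$ is maximal and $G$ is $L$-Lipschitz, some $\bx'\in G(M)\cup\{\bs\}$ satisfies $\|\bx-\bx'\|_2\le\delta/(2\sqrt p)$. The identity
 \begin{equation}
  \bx-\btheta=(\bx'-\btheta)+\sum_{j=1}^p(x_j-x'_j)\be_j
 \end{equation}
 is an expansion over $V$, and its total weight is at most
 \[
  \|\bx'-\btheta\|_2+\|\bx-\bx'\|_1\le\|\bx-\btheta\|_2+(1+\sqrt p)\|\bx-\bx'\|_2\le\|\bx-\btheta\|_2+\delta.\qedhere
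 \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf Concentration on $V$:} Let $\bw:=\by-\mu\bA\bx^*$, so that $w_i=f_i(g_i)-\mu g_i$ with $g_i=\ba_i^T\bx^*$. The definition of $\mu$ gives $\bbE[w_ig_i]=0$, and $\ba_i-g_i\bx^*$ is centered and independent of $(g_i,f_i)$. Hence $\bbE[w_i\ba_i]=\mathbf0$. Also $|\mu|\le(\bbE[f(g)^2])^{1/2}\le\sqrt2\psi$, so $\|w_i\|_{\psi_2}\le3\psi$.

The set $V$ of Lemma~\ref{lem:atoms} is not random. Applying Lemma~\ref{lem:bernstein} to the pairs $(\ba_i^T\bu,\ba_i^T\bv)$ and $(w_i,\ba_i^T\bv)$ and taking a union bound, we obtain
\begin{equation}\label{eq:event}
 \Big|\frac1n\langle\bA\bu,\bA\bv\rangle-\langle\bu,\bv\rangle\Big|\le\alpha
 \quad\text{and}\quad
 \Big|\frac1n\langle\bw,\bA\bv\rangle\Big|\le3\psi\alpha
 \qquad\text{for all }\bu,\bv\in V,
\end{equation}
except with probability at most $4|V|^2e^{-c_0\alpha^2n}\le e^{10\Lambda-c_0\alpha^2n}\le e^{-c\alpha^2n}$. Here we used $e^\Lambda\ge3$ and $\alpha^2n\ge C_0\Lambda$, with $C_0=20/c_0$ and $c=c_0/2$. The rest of the proof is deterministic, given~\eqref{eq:event}.

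Put $\bW:=\bI_p-\frac\nu n\bA^T\bA$ and $\bxi:=\frac\nu n\bA^T(\tilde\by-\bA\btheta)$. Taking $\bu=\bv$ in~\eqref{eq:event} shows that $\|\bA\bv\|_2\le(1+\epsilon)\sqrt n$, and $2\mu_1<1$ implies $\nu(1+\epsilon)<\frac32$. Since $\tilde\by-\bA\btheta=\bw+(\tilde\by-\by)$, we have for all $\bu,\bv\in V$ that
\begin{align}
 |\langle\bW\bu,\bv\rangle|&\le|1-\nu|+\nu\alpha\le\mu_1,\label{eq:W}\\
 |\langle\bxi,\bv\rangle|&\le3\nu\psi\alpha+\frac\nu n\|\tilde\by-\by\|_2\|\bA\bv\|_2\le\frac32(3\psi\alpha+\tau)=:b.\label{eq:xi}
\end{align}

{\bf Contraction:} Let $\bh_t:=\bx^{(t)}-\btheta$ and $d_t:=\|\bh_t\|_2$. The point projected in~\eqref{eq:pgd} is $\btheta+\bW\bh_t+\bxi$. Since $\btheta\in\calK$, we have $\|\bW\bh_t+\bxi-\bh_{t+1}\|_2\le\|\bW\bh_t+\bxi\|_2$, that is,
\begin{equation}
 d_{t+1}^2\le2\langle\bW\bh_t+\bxi,\bh_{t+1}\rangle.
\end{equation}
Every iterate lies in $\calK\cup\{\bs\}$. We may therefore expand $\bh_t$ and $\bh_{t+1}$ by~\eqref{eq:expansion} and apply~\eqref{eq:W} and~\eqref{eq:xi} term by term:
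\begin{equation}
 (d_{t+1}-\delta)(d_{t+1}+\delta)\le d_{t+1}^2\le2\big(\mu_1(d_t+\delta)+b\big)(d_{t+1}+\delta).
\end{equation}
Dividing by $d_{t+1}+\delta>0$ and using $2\mu_1<1$ gives
\begin{equation}
 d_{t+1}\le2\mu_1d_t+2b+2\delta=2\mu_1d_t+9\psi\alpha+2\delta+3\tau.
\end{equation}
Iterating and summing the geometric series yields~\eqref{eq:main}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp} (Sharpness of the Probability)}\label{app:sharp}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $\calK$ is the segment $\{(1+a)\bx^*:|a|\le Lr\}$, and $\bx^{(1)}=\calP_\calK(\bx^*+\frac1n\bA^T\bm\eta)$, where $\bm\eta\sim\calN(\mathbf0,\bI_n)$ is independent of $\bA$. With $\bg:=\bA\bx^*$ and $Z:=\frac1n\langle\bg,\bm\eta\rangle$, it follows that
\begin{equation}
 \|\bx^{(1)}-\bx^*\|_2=\min\{|Z|,Lr\}.
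\end{equation}
Given $\bg$, the variable $Z$ is centered normal with variance $\|\bg\|_2^2/n^2$. By Chebyshev's inequality, $\|\bg\|_2^2\ge n/2$ with probability at least $1-8/n\ge1/2$. Setting $\beta:=\alpha\sqrt{2n}\ge\sqrt2$, we obtain
\begin{equation}
 \bbP(|Z|\ge\alpha)\ge\frac12\bbP(|g|\ge\beta)\ge\frac{e^{-(\beta+1)^2/2}}{\sqrt{2\pi}}\ge e^{-\beta^2-2}\ge e^{-2\beta^2}=e^{-4\alpha^2n}.
\end{equation}
Since $\alpha\le1\le Lr$, the claim follows. \hfill$\square$

\subsection{An Example for Remark~\ref{rem:init}}

Use the same $G$ with $k=L=r=1$, and take $f(x)=x$, $\tau=0$, $\nu=1$, $\epsilon=1/4$, $p=n^2$ and $\delta=n^{-3}$. Let $\bh$ be the orthogonal projection of $\bx^*$ onto $\ker\bA$, and start from the data-dependent vector $\bx^{(0)}=\bx^*+\bh$. The gradient vanishes there, so $\|\bx^{(1)}-\bx^*\|_2=\langle\bh,\bx^*\rangle=\|\bh\|_2^2$. This quantity is at most $1$ and has mean $1-n/p$ by rotation invariance, so it tends to $1$ in probability as $n\to\infty$. The right-hand side of~\eqref{eq:rate} at $t=1$ is at most $\frac12+o(1)$.

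\end{document}
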